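# Horizon-Free Optimization of Strategy-Complete State Abstractions under Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of a $K$-cell state abstraction of a discounted Markov game that supports both an approximate equilibrium and best responses to a pool of opponents. When the joint Bellman program has treewidth $w$, the existing algorithm finds a certified $\varepsilon$-optimal abstraction using tables of size $O(wH^2/\varepsilon)^{w+1}$, where $H=(1-\gamma)^{-1}$. This is exponential in the bit length of $\gamma$, even for $\varepsilon=H/10$. We obtain the same certificate with the same exponent $w+1$, in time polynomial in the input length and $\Omega/\varepsilon$ for fixed $w$. Here $\Omega\le H$ is the range of attainable returns. For the best-response objective alone, we give a fully polynomial approximation scheme with relative error. Both results extend to transition graphs of bounded treewidth and unbounded degree with dense low-rank components. The main tool is a lemma showing that floating-point value differences, checked one bag at a time, certify global values. Finally, we prove that an exponent linear in $w$ is necessary under the Exponential Time Hypothesis, and that relative error for the joint objective is NP-hard at constant width.

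## 1 Introduction

A state abstraction for a competitive environment should retain the distinctions needed to answer different opponents. Anonymous (2026), abbreviated SC below, expresses this requirement through two objectives. The first, $D_K$, is the least worst-case best-response loss attainable with $K$ cells. The second, $J_K$, also requires the partition to support a profile with small Nash gap. Theorem 5.1 of SC approximates $J_K$ by dynamic programming over a uniform grid with $O(wH^2/\varepsilon)$ points per variable.

That running time is pseudo-polynomial. It grows as a power of $H$ even if the tolerance is a fixed fraction of $H$, and even if the total reward of every play is at most one. We ask whether the dependence on the horizon can be made logarithmic, as Jiang & Agarwal (2018) asked for sample complexity.

**Why a Uniform Grid Pays for the Horizon.** Take one absorbing state with reward $r$. A guess $v$ for its normalized value has Bellman residual $(r-v)/H$, so a test with additive slack $1/H$ accepts every guess. Now split the residual into an upward part $r(1-v)/H$ and a downward part $(1-r)v/H$. If these agree within a factor $1+\delta$, then $|r-v|\le\delta$ for every $H$.

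With several states, this comparison requires the *differences* between values to relative precision. Rounded differences stored in separate bags need not come from any common value vector. We prove that they give a valid certificate nonetheless.

**Main Contributions.**

1. **Logarithmic Dependence on the Horizon.** For fixed $w$, we replace the base $H^2/\varepsilon$ by $\min\{|\mathcal S|,H\}\,\Omega/\varepsilon$ times a logarithm. The hypotheses, certificate and exponent of SC are retained (Theorem 4.1(a)).
2. **Relative Error for Best-Response Loss.** We approximate $D_K$ within a factor $1+\eta$ in time polynomial in the input length and $1/\eta$, for fixed $w$ (Theorem 4.1(b)).
3. **Lower Bounds.** The exponent cannot be $o(w)$ under the Exponential Time Hypothesis (ETH). The relative guarantee cannot extend to $J_K$ unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1).
4. **Weaker Structural Assumptions.** We handle transitions with large support, for which the width used by SC can be linear in $|\mathcal S|$. We also compute approximate stationary equilibria of such general-sum games (Corollary 6.1).

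## 2 Related Work

**Optimization under Bounded Treewidth.** The objectives, the factorization and the use of min–max elimination for abstraction are due to SC. They build on Dechter (1999), Kearns et al. (2001) and Bienstock & Muñoz (2015). Generic discretization controls additive constraint violations, which a Bellman equation can amplify by $H$. Lampis (2014) rounds table entries geometrically for graph problems. We instead round signed differences in a cyclic fixed-point system. Table 1 compares our bounds with those of SC, the best we know for these objectives.

Table 1: Base of the $(w+1)$-st power in the running time, for fixed $w$ and up to constants. The input length is $\mathcal I$.

| Regime | SC, Theorem 5.1 | This paper |
|---|---|---|
| $J_K$, error $\varepsilon$ | $H^2/\varepsilon$ | $\min\{\lvert\mathcal S\rvert,H\}(\Omega/\varepsilon)\log(2H\Omega/\varepsilon)$ |
| $J_K$, error $\eta H$ | $H/\eta$ | $(\lvert\mathcal S\rvert/\eta)\log(2H/\eta)$ |
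| $J_K$, returns in $[0,1]$ | $H^2/\varepsilon$ | $(\lvert\mathcal S\rvert/\varepsilon)\log(2H/\varepsilon)$ |
| $D_K$, factor $1+\eta$ | not provided | $\mathrm{poly}(\mathcal I)/\eta$ |

**Relative Precision in Stochastic Games.** Entrywise perturbation bounds for Markov chains (O'Cinneide, 1993; Solan, 2003) and subtraction-free state elimination (Grassmann et al., 1985) are classical. Floating-point strategies appear in Frederiksen & Miltersen (2013) and Asadi et al. (2025).

The closest technique is that of Asadi & Chatterjee (2026) and Asadi et al. (2026), who round the gaps between consecutive entries of one global value vector. The latter paper, building on a search method of OpenAI, approximates zero-sum concurrent games in polynomial time without a width assumption. These two papers do not treat shared partitions or general-sum equilibria. Our new ingredient is Lemma A.2, which needs no global vector.

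**Hardness.** Optimizing a state-independent randomized policy is NP-hard (Vlassis et al., 2012). Approximate stationary equilibria of general-sum games are PPAD-hard (Daskalakis et al., 2023). Faenza et al. (2018) study the limits of treewidth methods for general polynomial programs, and SC proves NP-hardness of $D_K=0$ with a growing opponent pool. Our lower bounds use one opponent and control the width.

## 3 The Joint Abstraction Objective and Its Primal Graph

Consider an $n$-player Markov game with states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$, kernel $P$, rewards $r_i\in[0,1]$ and discount $\gamma\in[0,1)$. All data are rational. Each task $q$ in a finite pool $\mathcal Q$ fixes stationary opponents for a focal player $i(q)$. Write $V$ for discounted policy values and $W$ for unrestricted best-response values.

**Definition 3.1 (Objectives, following SC).** Let $K\le|\mathcal S|$. A *system* $f$ consists of a map $\phi:\mathcal S\to[K]$, a stationary product profile $\pi$ and responses $(\sigma_q)_{q\in\mathcal Q}$. All its policies are constant on the cells of $\phi$. Put

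$$
\mathrm{Gap}(f)=\max_i\|W_i^{\pi_{-i}}-V_i^\pi\|_\infty,\qquad
\mathrm{Loss}(f)=\max_q\|W_{i(q)}^q-V_{i(q)}^{\sigma_q,q}\|_\infty ,
$$

and $F=\max\{\mathrm{Gap},\mathrm{Loss}\}$. Then $J_K=\min_fF(f)$ and $D_K=\min_f\mathrm{Loss}(f)$. Both minima exist by compactness and continuity.

**Definition 3.2 (Return Range).** Let $V_i^+(s)$ and $V_i^-(s)$ be the largest and smallest expected returns of player $i$ from $s$ over all joint policies. Set $\Omega=\max_i\|V_i^+-V_i^-\|_\infty\le H$.

These quantities are computable by linear programming. Every system has $F\le\Omega$, so we assume $0<\varepsilon\le\Omega$.

**Chance Nodes.** We allow transitions to be presented through an optional set $\mathcal Y$ of chance nodes. These have no actions, rewards or discounting, and they induce an acyclic graph. The rows of $P$ are then distributions on $\mathcal X=\mathcal S\cup\mathcal Y$, and the next state is the first element of $\mathcal S$ reached.

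Put $N=|\mathcal X|$, and let $\ell-1$ be the largest number of nodes on a directed path inside $\mathcal Y$. The setting of SC is $\mathcal Y=\emptyset$, $N=|\mathcal S|$, $\ell=1$.

**Definition 3.3 (Primal Graph).** A *head* $g$ is a player or a task, with $A_g$ actions. The variables are:

- a label $z_s$ for each state;
- code coordinates $\xi_{k,g,a}$ and local coordinates $o_{s,g,a}$, for $k\in[K]$ and $1\le a<A_g$;
- witnesses $v_g(x)$ for each head and $u_i(x)$ for each player, where $x\in\mathcal X$.

The primal graph makes each of the following scopes a clique.

- *Selector:* $\{z_s,\xi_{k,g,a},o_{s,g,a}\}$.
- *Evaluation:* $v_g$ at $s$ and its possible successors, with the local coordinates at $s$ of all players if $g$ is a player, or of $g$ if it is a task.
- *Deviation:* $u_i$ at $s$ and its possible successors under $a_i$, with the other players' local coordinates at $s$.
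- *Chance:* one witness at a chance node and its successors.
- *Gap:* $\{v_i(s),u_i(s)\}$.

For $\mathcal Y=\emptyset$ this is a subgraph of the primal graph of SC. As there, the input includes a tree decomposition of width $w$, and we take $w\ge1$. Let $\mathcal I$ be the total input length, with $\gamma$ and the tolerance written in binary.

The evaluation cliques show that $A_g\le w+1$ and that at most $w$ players have more than one action. If some head has at least two actions, the selectors contain a complete bipartite graph with $K$ vertices on each side, so $K\le w$.

## 4 Horizon-Free Optimization via Difference Patterns

**Absorbing Form.** We first shape rewards into nonnegative costs (cf. Ng et al., 1999):

$$
c_i(s,\mathbf a)=V_i^+(s)-\mathbb E[r_i+\gamma V_i^+(s')\mid s,\mathbf a],
$$

$$
c_q(s,a)=W_{i(q)}^q(s)-\mathbb E[r_{i(q)}+\gamma W_{i(q)}^q(s')\mid s,a,q].
$$

Each cost is a nonnegative difference of two attainable returns from $s$, so it lies in $[0,\Omega]$.

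Put $Z=H\Omega$ and add two sinks $\top,\bot$. For head $g$, action $a$ at state $s$ leads to $\top$ with probability $c_g(s,a)/Z$, to $\bot$ with probability $1/H-c_g(s,a)/Z$, and to $x\in\mathcal X$ with probability $\gamma P(x\mid s,a)$. For a task, the opponents are averaged out. Chance rows are unchanged.

Under a stationary policy, the probability $h$ of absorption at $\top$ is the expected discounted cost divided by $Z$. That cost telescopes to $V_i^+-V_i^\pi$ for a player and to $W^q-V^{\sigma_q,q}$ for a task.

Write $\|\cdot\|$ for the sup norm on $\mathcal X$. Every such chain has $\|h\|\le1/H$ and expected absorption time at most $T:=\ell H$. Let $h_i,h_q$ be the vectors given by a system $f$. Let $h_i^*$ be the pointwise minimum of $h_i$ over deterministic stationary deviations of player $i$; one best response attains it everywhere. Then

$$
\mathrm{Gap}(f)=Z\max_{i,s}\,(h_i-h_i^*)(s),\qquad \mathrm{Loss}(f)=Z\max_q\|h_q\|. \tag{1}
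$$

**Patterns.** Fix $\theta,\zeta\in(0,1]$ and put $\kappa=\zeta/(8H)$. Let $\delta$ and $\mu$ be the largest powers of two satisfying

$$
\delta\le\frac{\theta}{4(w+1)\min\{N,T\}},\qquad \mu\le\frac{\kappa}{\ell(w+1)^2H}. \tag{2}
$$

Define the floating-point grid

$$
\mathbb F=\{2^e(1+j\delta):e,j\in\mathbb Z,\ 0\le j<1/\delta\}\cap[\mu,1/\mu].
$$

For $\mu\le|a|\le1/\mu$, let $\langle a\rangle$ be $a$ rounded toward zero to $\pm\mathbb F$, and set $\langle0\rangle=0$. Thus $|\langle a\rangle|\le|a|\le(1+\delta)|\langle a\rangle|$.

Extend every vector $y\in[0,1]^B$, $B\subseteq\mathcal X$, by $y(\bot)=0$ and $y(\top)=1$. Suppose any two of its entries are equal or differ by at least $\mu$. Its *pattern* is the matrix

$$
\Delta(x,x')=\langle y(x')-y(x)\rangle,\qquad x,x'\in B\cup\{\bot,\top\}.
$$

We call $y$ a *realization* of $\Delta$ and write $\hat y(x)=\Delta(\bot,x)$. For a transition row $p$ at $x$, put

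$$
E^\pm=\sum_{x'}p(x')\,[\pm\Delta(x,x')]_+ .
$$

The *upper test* is $E^+\le(1+\delta)E^-$. The *lower test* is $E^-\le(1+\delta)E^+$.

**The Finite Problem.** Labels range over $[K]$, and code and local coordinates range over $\mathbb F$. The coordinates are odds: head $g$ plays at $s$ proportionally to $(o_{s,g,1},\dots,o_{s,g,A_g-1},1)$.

For each bag and witness, choose a pattern on the nodes at which that witness occurs in the bag. Patterns of adjacent bags must agree on their common nodes and the sinks. The remaining constraints are:

1. If $z_s=k$, then $o_{s,g,a}=\xi_{k,g,a}$.
2. Each $v_g$ passes the upper test at every node under the decoded policies.
3. Each $u_i$ passes the lower test at every chance node, and at every state for every $a_i$ against the decoded opponents.
4. All values $\hat v_g(x)$ and $\hat u_i(x)$, $x\in\mathcal X$, are at most $2/H$.

The cost to be minimized is

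$$
c=Z\max\Big\{0,\ \max_{i,s}\big(\hat v_i(s)-\hat u_i(s)\big),\ \max_q\|\hat v_q\|\Big\}.
$$

**Algorithm 1: Joint Abstraction by Difference Patterns**

1. Compute $\Omega$ and the costs. Set $\theta=\zeta=\varepsilon/(8\Omega)$.
2. List the labels, odds and patterns available in each bag.
3. Find the optimal cost $c^*$ by min–max dynamic programming, and decode a minimizer $\hat f$.
4. Return $\hat f$, $L=[c^*-(3\theta+\zeta)\Omega]_+$ and $U=c^*+4\theta\Omega$.

**Theorem 4.1 (Horizon-Free Bounded-Treewidth Optimization).** *Consider any game, pool and budget, with a decomposition of width $w$ as above.*

*(a) For $0<\varepsilon\le\Omega$, Algorithm 1 deterministically returns a system and a certificate satisfying*

$$
L\le J_K\le F(\hat f)\le U\le L+\varepsilon .
$$

*It uses $\mathrm{poly}(\mathcal I)\,\Gamma^{w+1}$ bit operations, where*

$$
\Gamma=O\!\left(w^2\min\{N,\ell H\}\,\frac{\Omega}{\varepsilon}\,\log\frac{2w\ell H\Omega}{\varepsilon}\right). \tag{3}
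$$

*For fixed $w$, this is polynomial in $\mathcal I$ and $\Omega/\varepsilon$.*

*(b) For $0<\eta\le1$, a system with $\mathrm{Loss}\le(1+\eta)D_K$ can be computed in time $(\mathcal I/\eta)^{O(w)}$.*

**Proof Overview.** Rounding an optimal system gives a feasible assignment of nearly the same cost, which establishes $L$. For $U$, we realize the pattern of each bag separately and remove leaves of the decomposition one at a time. Eliminating the private nodes of a leaf is exact. Passing to its parent's realization rescales at most $w$ transition rows by factors close to one. The accumulated relative error is $O(wN\delta)$, independently of $H$. Finally, a pattern on $k$ nodes has only $k$ degrees of freedom, which preserves the exponent $w+1$. Appendices A and B give the proof.

## 5 Lower Bounds on the Exponent and the Accuracy

**Theorem 5.1 (Limits of Further Improvement).** *The following hold for two players, one task and no chance nodes.*

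*(a) Assume ETH. For no computable $\psi$ can $J_1$ or $D_1$ be enclosed in an interval of width $H/5$ in time $\psi(w)\,\mathcal I^{o(w)}$. This holds even when $H$ is polynomial in $\mathcal I$.*

*(b) For $\gamma=1/2$ and an absolute constant $w$, it is NP-hard to distinguish $J_2=0$ from $J_2\ge2^{-\mathrm{poly}(\mathcal I)}$.*

In (a) we have $\Omega/\varepsilon\le5$. Thus the exponent in Theorem 4.1(a) is optimal up to a constant factor, and $\min\{N,\ell H\}$ in (3) cannot be replaced by a polylogarithm. By (b), neither polynomial dependence on $\log(1/\varepsilon)$ nor a finite polynomial-time approximation ratio is possible for $J_K$ unless $\mathrm P=\mathrm{NP}$.

**Proof Sketch.** For (a), one mixed action encodes $k$ vertices of a graph, and biased random walks detect any nonadjacent pair. For (b), the partition selects a subset of integers, and a player's indifference forces their sum to equal a target. The constructions are in Appendix C.

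## 6 Extensions: Large Supports and Stationary Equilibria

A transition with full support forces width at least $|\mathcal S|-1$ in the factorization of SC. This happens as soon as a game restarts at a uniformly random state. Chance nodes remove the obstruction.

**Corollary 6.1 (Bounded Transition Treewidth plus Low Rank).** *Suppose the kernel is given as*

$$
P(\cdot\mid s,\mathbf a)=P_0(\cdot\mid s,\mathbf a)+\sum_{j=1}^d\alpha_j(s,\mathbf a)\,\nu_j(\cdot),
$$

*where $P_0,\alpha_j\ge0$, each $\nu_j$ is a distribution on $\mathcal S$, and the undirected support graph of $P_0$ has treewidth $\tau$. Fix $\tau,d,n$ and $|\mathcal A|$.*

*(a) For fixed $K$ and $|\mathcal Q|$, the two guarantees of Theorem 4.1 are attainable in time $\mathrm{poly}(\mathcal I,\Omega/\varepsilon)$ and $\mathrm{poly}(\mathcal I,1/\eta)$, respectively.*

*(b) An unrestricted stationary profile with Nash gap at most $\varepsilon$ is computable in time $\mathrm{poly}(\mathcal I,\Omega/\varepsilon)$.*

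No degree bound is needed. The proof is in Appendix D.

## 7 Discussion and Limitations

The running time improves when the horizon is large compared with the number of states or with the return range. If $H\le|\mathcal S|$ and $\Omega$ is comparable to $H$, our base exceeds that of SC by a factor $O(w\log(2wH\Omega/\varepsilon))$, and their algorithm is preferable at equal width. Theorem 5.1 does not determine the best constant in the exponent. The tables remain large, and we report no experiments.

## 8 Conclusion

At bounded width, certified abstraction takes time polynomial in the bit length of the discount factor, once accuracy is measured against the range of returns. Best-response loss alone admits relative approximation, whereas the joint objective does not unless $\mathrm P=\mathrm{NP}$. Both algorithms rest on the fact that locally compatible value differences suffice to bound global values.

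## A Local Patterns Certify Absorption Probabilities

In this appendix, a chain is given by nonnegative weights $\omega(x,x')$ from $N$ nodes to those nodes and the two sinks. Transition probabilities are the normalized weights, and every node can reach a sink. The probability of absorption at $\top$ is $h$.

### A.1 Relative perturbations

The first lemma is a standard type of estimate (O'Cinneide, 1993; Solan, 2003). We prove the form we need.

**Lemma A.1 (Rescaling Rows).** *Multiply the entries in at most $j$ rows by positive factors whose ratios within each row are at most $\lambda$. Let $h'$ be the new absorption probability.*

*(a) We have $\lambda^{-j}h\le h'\le\lambda^jh$.*

*(b) If the new chain has expected absorption time at most $T$, then $\|h'-h\|\le(\lambda-1)T\|h\|$.*

*Proof.* For (a), it suffices to change one row, at $x$. Starting from $x'$, let $\alpha(x')$ be the probability of hitting $\top$ before $x$, and $\beta(x')$ that of hitting either sink before $x$. Both vanish at $x$, and neither depends on its row. We have

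$$
h(x)=\frac{\sum_{x'}\omega(x,x')\alpha(x')}{\sum_{x'}\omega(x,x')\beta(x')},\qquad
h(x')=\alpha(x')+(1-\beta(x'))h(x).
$$

The first expression changes by a factor in $[\lambda^{-1},\lambda]$. Hence so does the second.

For (b), the normalized rows at any node $x$ satisfy $\lambda^{-1}p\le p'\le\lambda p$. Since $p\cdot h=h(x)$, we get $|p'\cdot h-h(x)|\le(\lambda-1)\|h\|$. Sum these expected increments along the new chain until absorption. ∎

### A.2 Combining patterns along a tree

**Lemma A.2 (Local-to-Global Certificate).** *Consider a chain with expected absorption time at most $T$, and a tree decomposition of its nodes with bags of size at most $w+1$. Suppose every node has a home bag containing it and its non-sink successors. Give each bag a pattern, with adjacent patterns agreeing on their common nodes and the sinks. Let $\delta$ satisfy (2).*

*If all upper tests pass, then $h\le\hat y+\theta\|\hat y\|$. If all lower tests pass, then $h\ge\hat y-\theta\|\hat y\|$.*

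*Proof.* The bags containing a given node or pair of nodes form a subtree. Therefore $\hat y$ and the tests do not depend on the choice of bag.

Choose a realization $y^b$ for each bag $b$. For a node $x$ with home $b$ and normalized row $p$, put

$$
e^\pm=\sum_{x'}p(x')\,[\pm(y^b(x')-y^b(x))]_+ .
$$

Since $E^\pm\le e^\pm\le(1+\delta)E^\pm$, the upper and lower tests imply, respectively,

$$
e^+\le(1+\delta)^2e^-\qquad\text{and}\qquad e^-\le(1+\delta)^2e^+. \tag{4}
$$

**Case $T\le N$.** We have $p\cdot y^b=y^b(x)+e^+-e^-$ and $e^-\le y^b(x)$. Also $\hat y\le y^b\le(1+\delta)\hat y$ on the bag and the sinks. The upper test therefore gives $p\cdot\hat y\le(1+\delta)^3\hat y(x)$, and the lower test gives $p\cdot\hat y\ge(1+\delta)^{-3}\hat y(x)$. Now $(1+\delta)^3-1\le7\delta\le\theta/T$. Summing expected increments until absorption proves both claims.

**Case $N<T$.** We give the argument for upper tests.

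*Step 1: Reduce the tree.* Whenever one of two adjacent bags contains the other, contract their edge. Keep the larger bag, its pattern and its realization. Agreement of patterns is preserved, and (4) holds at the resulting home bags.

Afterwards adjacent bags share at most $w$ nodes. Under any rooting, every bag is the highest bag of some node, so there are at most $N$ bags. Fix a node $x_0$ and root the tree at a bag containing it.

*Step 2: Make the inequalities exact.* In every row, multiply by $(1+\delta)^{-2}$ the weights of successors whose value in the home realization exceeds that of the node. By (4), every node $x$ with home $b$ now satisfies

$$
\sum_{x'}\omega(x,x')\big(y^b(x')-y^b(x)\big)\le0. \tag{5}
$$

By Lemma A.1(a), $h(x_0)$ changes by a factor of at most $(1+\delta)^{2N}$. We will maintain (5), together with the property that each home bag contains its node and that node's non-sink successors.

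*Step 3: Eliminate the private nodes of a leaf.* Let $b$ be a non-root leaf with parent $b'$, and let $z$ belong to $b$ but not to $b'$. Then $z$ occurs in no other remaining bag. Thus $z$ and all its predecessors have home $b$.

Delete the loop at $z$ and normalize its row to $p_z$. By (5), $p_z\cdot y^b\le y^b(z)$. Redistribute each weight entering $z$ according to $p_z$, and delete $z$. This preserves (5), the home-bag property and the absorption probabilities of all remaining nodes. Repeat for every such $z$.

*Step 4: Pass to the parent.* At most $w$ remaining nodes have home $b$. They and their non-sink successors lie in both bags. For each such node $x$, multiply $\omega(x,x')$ by

$$
\frac{y^b(x')-y^b(x)}{y^{b'}(x')-y^{b'}(x)},
$$

reading $0/0$ as $1$. The two differences have the same rounded value, so this factor lies in $[(1+\delta)^{-1},1+\delta]$. Now (5) holds with $b'$ in place of $b$. Make $b'$ the home of these nodes and delete $b$. By Lemma A.1(a), $h(x_0)$ changes by a factor of at most $(1+\delta)^{2w}$.

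*Step 5: Conclude at the root.* Repeat Steps 3 and 4 until only the root remains. By (5), its realization is a bounded supermartingale along the remaining chain, so it bounds that chain's absorption probability from above. Its value at $x_0$ is at most $(1+\delta)\hat y(x_0)$. For the original chain we obtain

$$
h(x_0)\le(1+\delta)^{2N+2w(N-1)+1}\,\hat y(x_0)\le e^{\theta/2}\,\hat y(x_0)\le(1+\theta)\,\hat y(x_0).
$$

For lower tests, shrink the weights of lower-valued successors in Step 2, which reverses (5). Steps 3 and 4 preserve the reversed inequality. The root realization is then a submartingale, giving $h(x_0)\ge e^{-\theta/2}\hat y(x_0)\ge(1-\theta)\hat y(x_0)$. ∎

## B Proof of Theorem 4.1

### B.1 Rounding a system

**Lemma B.1 (Completeness).** *For every system $f$, the finite problem has a feasible assignment with*

$$
Z(\hat v_i-\hat u_i)(s)\le\mathrm{Gap}(f)+(3\theta+\zeta)\Omega,\qquad
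Z\|\hat v_q\|\le(1+\theta)\,\mathrm{Loss}(f)+\zeta\Omega/2
$$

*for all $i,s,q$.*

*Proof. Step 1: Round the policies.* Keep the partition. Mix every code distribution with the uniform distribution, giving the latter weight $\kappa/(wH)$. Each joint action distribution moves by at most $\kappa/H$ in total variation. The expected number of state visits is $H$, so coupling shows that each absorption probability moves by at most $\kappa$.

Every action now has probability at least $\kappa/(w(w+1)H)\ge\mu$. Round its odds against the last action down to $\mathbb F$, and copy the results to the local coordinates. The selectors hold. Up to normalization, rounding multiplies each transition weight by a factor in $[(1+\delta)^{-w},1]$.

Apply Lemma A.1 with $\lambda=(1+\delta)^w$. If $N\le T$, then $\lambda^N\le1+\theta$. Otherwise $(\lambda-1)T\le2w\delta T\le\theta$. In both cases, mixing and rounding together give

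$$
\|h'-h\|\le\kappa+\theta(\|h\|+\kappa)\le\theta\|h\|+2\kappa. \tag{6}
$$

This applies to $h_i$, to $h_q$ and to each fixed deterministic deviation. Taking minima over deviations shows that $h_i^*$ moves by at most $\theta/H+2\kappa$.

*Step 2: Construct upper witnesses.* Floors and ceilings here refer to the grid $\mu\mathbb Z$. Let $h'$ be the vector of head $g$ in the rounded system. Set $y(s)=\min\{1,\lceil h'(s)+\kappa\rceil\}$ on states. On chance nodes, in reverse topological order, set $y(x)=\lceil p\cdot y\rceil$, where $p$ is the row at $x$.

Then $y\le h'+\kappa+\ell\mu$ on $\mathcal X$, and $\ell\mu\le\kappa/H$ by (2). At a state with $y(s)<1$,

$$
p\cdot y\le h'(s)+\gamma(\kappa+\ell\mu)\le h'(s)+\kappa\le y(s).
$$

At all other nodes, $p\cdot y\le y(x)$ is immediate. Take $v_g=y$.

*Step 3: Construct lower witnesses.* Let $h'$ be $h_i^*$ for the rounded system. Set $y(s)=\max\{0,\lfloor h'(s)-\kappa\rfloor\}$ on states and $y(x)=\lfloor p\cdot y\rfloor$ on chance nodes. Then $h'-\kappa-\ell\mu\le y\le h'$.

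Bellman optimality gives $p\cdot h'\ge h'(s)$ for every deviation row $p$ at $s$. If $y(s)>0$, it follows that

$$
p\cdot y\ge h'(s)-\gamma(\kappa+\ell\mu)\ge h'(s)-\kappa\ge y(s).
$$

At all other nodes, $p\cdot y\ge y(x)$ is immediate. Take $u_i=y$.

*Step 4: Take patterns.* The witnesses have entries in $\mu\mathbb Z\cap[0,1]$, so their restrictions define compatible patterns. An exact inequality $e^+\le e^-$ implies $E^+\le(1+\delta)E^-$, and likewise with the signs exchanged. Hence all tests pass.

All entries on $\mathcal X$ are at most $1/H+2\kappa\le2/H$, so the assignment is feasible. Using (6) and $\hat u_i\ge u_i-\delta/H$, we get

$$
\hat v_g\le h_g+\theta\|h_g\|+4\kappa,\qquad
\hat u_i\ge h_i^*-(\theta+\delta)/H-4\kappa .
$$

The claims follow from (1), $\|h_g\|\le1/H$, $\delta\le\theta$ and $8\kappa Z=\zeta\Omega$. ∎

### B.2 Decoding an assignment

**Lemma B.2 (Soundness).** *A feasible assignment of cost $c$ decodes to a system with*

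$$
\mathrm{Gap}\le c+4\theta\Omega,\qquad \mathrm{Loss}\le(1+\theta)c\le c+2\theta\Omega .
$$

*Proof.* The selectors make all policies constant on cells. Restrict the decomposition to the variables of one witness. Each scope lies in a bag, which provides the home bags needed for Lemma A.2. Thus $h_g\le\hat v_g+\theta\|\hat v_g\|$.

For $u_i$, fix a deterministic stationary best response to the decoded opponents. Its rows pass the lower tests, so $h_i^*\ge\hat u_i-\theta\|\hat u_i\|$. Now apply (1). Constraint 4 bounds each norm by $2/H$ and also gives $c\le2\Omega$. ∎

### B.3 Table size and bit complexity

**Lemma B.3 (Solving the Finite Problem).** *Let $R=|\mathbb F|$. An optimal assignment can be found in time*

$$
\mathrm{poly}\big(\mathcal I,\log(1/\delta),\log(1/\mu)\big)\,\big(50(w+1)R\big)^{w+1}.
$$

*Proof.* Consider patterns on $k\ge1$ nodes. The pattern of $y$ is determined by its position relative to the hyperplanes $y(x')-y(x)=a$, with $a\in\pm\mathbb F\cup\{0\}$. There are at most $M=9k^2R$ of these in $\mathbb R^k$.

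The maximum number $\Phi(M,k)$ of faces, of all dimensions, of such an arrangement satisfies $\Phi(M,k)\le\Phi(M-1,k)+2\Phi(M-1,k-1)$. Consequently

$$
\Phi(M,k)\le\sum_{j\le k}2^j\binom Mj\le(2eM/k)^k\le(50kR)^k.
$$

To list the patterns, divide $[-1,1]$ into the level sets of $\langle\cdot\rangle$ and the two intervals $(-\mu,0)$ and $(0,\mu)$. Fix the interval of each difference in turn by bisecting this ordered list. Prune infeasible branches by linear programming, handling strict inequalities by maximizing a common slack.

The search has depth $O(k^2\log R)$, and every feasible branch reaches a feasible leaf. Distinct leaves contain distinct faces. Discard leaves that use either of the two extra intervals. This lists all patterns with polynomial work per face.

Suppose a bag contains $k_1,k_2,\dots$ variables of the different witnesses. They contribute at most $\prod_j(50k_jR)^{k_j}$ choices. Every other variable has at most $\max\{K,R\}$ values, and $K\le w$. So the bag has at most $(50(w+1)R)^{w+1}$ entries.

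Assign each constraint and cost term to a bag containing its scope, and give violated constraints infinite cost. Process the tree from its leaves. The value of an entry is the maximum of its assigned costs and the matching messages from its children; a missing message counts as infinite. The message to the parent minimizes this value over entries with a given restriction to the shared variables.

Subtrees interact only through these restrictions, so induction shows that the root minimum is $c^*$. Stored minimizers recover an assignment. With messages kept in search trees, each entry requires polynomially many operations on rationals of polynomial length. ∎

### B.4 Completion of the proof

*Part (a).* Apply Lemma B.1 to an optimal system and use $\mathrm{Loss}\le\Omega$. This gives $c^*\le J_K+(3\theta+\zeta)\Omega$, so $L\le J_K$. Lemma B.2 gives $J_K\le F(\hat f)\le U$. Moreover,

$$
U-L\le(7\theta+\zeta)\Omega=\varepsilon .
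$$

Since $R=O(\delta^{-1}\log(1/\mu))$, Lemma B.3 and (2) yield (3).

*Part (b).* If all task costs vanish, every system has zero loss. Otherwise let $c_{\min}$ be the least positive task cost, and put $\beta=c_{\min}/\max_qA_q$. This number has polynomial bit length and is at most $\Omega$.

Suppose a system has $\mathrm{Loss}<\beta$. The loss of task $q$ at $s$ is at least $\sum_a\sigma_q(a\mid s)c_q(s,a)$. Hence a most probable action of a cell has zero cost at every state in that cell. Playing these actions deterministically gives zero loss. In particular, either $D_K=0$ or $D_K\ge\beta$.

Delete the player heads from the finite problem and choose any state-independent deployment profile. Solve the remaining problem with $\theta=\eta/5$ and $\zeta=\eta\beta/(2\Omega)$. The task parts of Lemmas B.1 and B.2 give

$$
\mathrm{Loss}(\hat f)\le(1+\theta)^2D_K+\zeta\Omega\le(1+\eta/2)D_K+\eta\beta/2 .
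$$

If $D_K\ge\beta$, this is at most $(1+\eta)D_K$. If $D_K=0$, it is less than $\beta$. It therefore suffices to evaluate $\hat f$ exactly and, when its loss is below $\beta$, pass to the most probable actions.

Finally, $\log(1/\mu)\le\mathrm{poly}(\mathcal I)$, so $R\le\mathrm{poly}(\mathcal I)/\eta$. Lemma B.3 gives the running time. ∎

## C Proof of Theorem 5.1

### C.1 The exponent

Under ETH, $k$-Clique on $m$ vertices has no $\psi(k)m^{o(k)}$-time algorithm for any computable $\psi$ (Chen et al., 2006). Given a simple graph on $[m]$ and $k\ge2$, set

$$
\rho=\frac1{km},\qquad \Lambda=\frac{400}{\rho},\qquad H=100\Lambda^2 .
$$

**The game.** Player 2 has one action and zero rewards. The single task is to respond to player 2, so $J_1=D_1$. Player 1 chooses an index in $\{0,\dots,k\}$ together with a bit.

There are two absorbing states, *safe* and *dead*. Player 1 receives reward 1 everywhere except at *dead*, where the reward is 0. With $K=1$, a policy is a single action distribution. Let $x_i$ be its probability of choosing index $i$.

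**Threshold walks.** For $\varsigma\in\{\pm1\}$ and $b\in[-1,2]$, the walk $(i,\varsigma,b)$ starts at 0. It steps up with probability

$$
\tfrac12+\tfrac{\varsigma}{4}\big(\mathbf 1\{\text{index}=i\}-b\big)
$$

and otherwise steps down. It *passes* on reaching $\Lambda$ and *fails* on reaching $-\Lambda$. Its *margin* is $\varsigma(x_i-b)$.

If the margin is at least $\rho/4$, the mean step is at least $\rho/8$ and the ratio of up to down probabilities is at least $1+\rho/4$. By the gambler's ruin formula, the failure probability is at most $(1+\rho/4)^{-\Lambda}\le1/100$. By optional stopping, the expected duration is at most $8\Lambda/\rho=\Lambda^2/50$. Symmetrically, a margin of at most $-\rho/4$ gives passing probability at most $1/100$.

**Gadgets.** Create a gadget for every $1\le i<j\le k$ and every $a,a'\in\{0,\dots,km\}$ such that $\{a,a'\}$ is not an edge. It has three parts.

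1. There are two entry states, marked 0 and 1. Playing a bit different from the mark leads to *dead*.
2. The correct bit starts the walks $(i,+1,(a-\frac34)\rho)$, $(i,-1,(a+\frac34)\rho)$, $(j,+1,(a'-\frac34)\rho)$ and $(j,-1,(a'+\frac34)\rho)$ in sequence. Any failure leads to *safe*.
3. If all four pass, play reaches a state that moves uniformly to one of two further marked states. There the wrong bit leads to *dead* and the correct bit to *safe*.

An unrestricted policy never dies. The loss from any state other than *dead* is therefore $H\,\mathbb E[\gamma^t]$, where $t$ is the time of death and $\gamma^\infty=0$. The loss at *dead* is zero.

**A clique exists.** For a clique $a_1,\dots,a_k$, take $x_i=a_i\rho$, put the remaining mass on index 0, and choose the bit uniformly. Every gadget then has a walk with margin at most $-\rho/4$. The death probability is at most $\frac12+\frac1{400}$ from an entry state, and at most $\frac12$ from other live states. Thus $D_1\le0.51H$.

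**No clique exists.** Given a policy, let $a_i$ be an integer nearest to $x_i/\rho$. Some pair $(a_i,a_j)$ has a gadget, and all four of its margins are at least $\rho/4$.

At one of its entry states, the wrong bit has probability $p\ge1/2$. From there, the death probability is at least $p+(1-p)\cdot0.96/2\ge0.74$. The expected time to reach *safe* or *dead* is at most $3+4\Lambda^2/50\le\Lambda^2$. Since $\gamma^t\ge1-t/H$, we obtain $D_1\ge0.73H$.

**Size and width.** Deleting the absorbing states leaves a forest of maximum degree four. Use its closed neighborhoods as bags, and add both absorbing states to each. Replace each state by its $O(k)$ variables and add the $O(k)$ code coordinates to every bag. This decomposes the primal graph with $w=O(k)$.

The instance size and $H$ are polynomial in $k$ and $m$. An interval of width $H/5$ distinguishes the two cases, proving (a). ∎

### C.2 The accuracy

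We reduce from Subset Sum, which is NP-complete (Karp, 1972). Let $a_1,\dots,a_m$ be positive integers with sum $\Sigma$, and let $0\le B\le\Sigma$ be the integer target. Put $\lambda=2^{-m}/\Sigma$ and $\gamma=1/2$.

Both players have actions $\{0,1\}$. Unspecified rewards are zero, and $s_{m+1}$ is absorbing. The other states are as follows.

- At $e_b$, for $b\in\{0,1\}$, each player who plays $b$ receives 1. Play moves to $s_{m+1}$.
- At $s_j$, for $j\in[m]$, player 2 receives $\lambda2^ja_j$ if player 1 plays 1. Play moves to $s_{j+1}$.
- At $t_b$, for $b\in\{0,1\}$, player 1 receives 1 for playing $b$. If player 2 plays 1, play moves to $s_1$. Otherwise player 2 receives $\lambda B$ and play moves to $s_{m+1}$.

The task is for player 1 to respond to the constant action 0. The transition graph is a path plus four states, so $w=O(1)$. At $t_b$, player 2 chooses between the returns $\lambda B$ and $\lambda X$, where $X=\sum_ja_j\pi_1(1\mid s_j)$.

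Suppose $\sum_ja_jz_j=B$ for some bits $z_j$. Give $s_j$ label $z_j$, give $e_b$ and $t_b$ label $b$, and label $s_{m+1}$ arbitrarily. Let every head play its label. No deviation is profitable and the response is optimal, so $J_2=0$.

Conversely, suppose a system has gap $g<\lambda/3$. Both players choose $b$ at $e_b$ with probability at least $1-g>1/2$. Thus $e_0$ and $e_1$ occupy different cells, which we name 0 and 1. At every state, both players then play its label with probability at least $1-g$.

Player 1's reward forces $t_b$ into cell $b$. At one of $t_0,t_1$, player 2 therefore takes the worse option with probability at least $1/2$. Hence $\lambda|X-B|\le2g$. For the labels $z_j$ of the states $s_j$,

$$
\Big|\sum_ja_jz_j-B\Big|\le g\Sigma+\frac{2g}\lambda\le\frac{3g}\lambda<1 .
$$

The labels solve the instance. So every negative instance has $J_2\ge\lambda/3$, proving (b). ∎

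## D Proof of Corollary 6.1

*Part (a).* Compute a rooted binary decomposition of width $\tau$ for the support graph of $P_0$. This takes polynomial time for fixed $\tau$ (Bodlaender, 1996). Introduce a chance node with row $\nu_j$ for each $j$, entered with probability $\alpha_j(s,\mathbf a)$. Add these $d$ nodes to every bag.

Now consider any row at a node $x$. There are at most $|\mathcal A|$ rows per node. Assign each successor to one bag containing both it and $x$.

For every bag $b$ containing $x$ whose subtree has positive assigned mass, create a chance node. It moves to the successors assigned to $b$ and to the corresponding chance nodes of the children of $b$, in proportion to their masses. Replace the original row by a deterministic move to the new node at the highest bag containing $x$. The distribution of the next state is unchanged. The chance nodes remain acyclic, and their number is polynomial.

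Put each new node in its own bag and in that bag's parent. Every node now shares a bag with all its successors. Each bag contains at most $(\tau+d+1)(1+3|\mathcal A|)$ nodes.

Replace each node by its witnesses and, if it is a state, its label and local coordinates. Add all code coordinates to every bag. This decomposes the primal graph with

$$
w=O\big((\tau+d+K)\,|\mathcal A|\,(n+|\mathcal Q|)\big).
$$

Theorem 4.1 now gives (a).

*Part (b).* Omit the tasks, labels, code coordinates and selectors, leaving the local coordinates free. The same construction gives $w=O((\tau+d+1)|\mathcal A|n)$. Lemmas B.1–B.3 apply with each state's action distributions rounded separately.

Every finite discounted Markov game has a stationary profile with zero Nash gap at all states (Fink, 1964). Applying Lemma B.1 to this profile gives $c^*\le(3\theta+\zeta)\Omega$. By Lemma B.2, the decoded profile has gap at most $(7\theta+\zeta)\Omega=\varepsilon$. ∎
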